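# The Optimal Trade-Off between Inertia and Convergence Rate for Split Minimization and Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inertial algorithms for split variational inclusions are often analyzed with summable inertial parameters, whereas Nesterov's method extrapolates at every step. We determine what is possible between these extremes when both operators are subdifferentials. The results concern deterministic methods that access the second operator through $N$ forward steps. Resolvents and reflections of the first operator, convex combinations, and stepsizes below a fixed bound do not count as inertia. If the inertial parameters, each truncated at one, sum to at most $B\le N-1$, then the optimal worst-case error has order $1/(N(B+1))$. The lower bound holds already for polyhedral split feasibility problems. Under an error bound, we also find the optimal linear rate, up to constants in the exponent. For the standard stepsize bound and $m$ arbitrary, adaptively placed inertial steps, the optimal normalized error is $(1+o(1))/(Nm)$ as $m\to\infty$ and $N/m\to\infty$. If the inertial steps occur at prescribed times and the first operator is zero, we obtain the optimal error exactly. This formula contains the tight rates of gradient descent and of the optimized gradient method as its extreme cases.

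**Keywords:** split variational inclusion problem; split feasibility problem; inertial technique; optimal convergence rate; lower bound

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Throughout, $X_1$ and $X_2$ are real Hilbert spaces and $A:X_1\to X_2$ is bounded and linear. Given maximal monotone operators $Y_1$ on $X_1$ and $Y_2$ on $X_2$, the split variational inclusion problem (SVIP) [2] asks for a point of

$$S=\{p\in X_1:\ 0\in Y_1(p),\ 0\in Y_2(Ap)\}. \tag{1}$$

When $Y_i=\partial f_i$ for convex functions $f_i$, this is the split minimization problem (SMP). When $f_1$ and $f_2$ are the indicator functions of closed convex sets $C$ and $Q$, it is the split feasibility problem (SFP) of finding $p\in C$ with $Ap\in Q$.

### 1.1. Related Algorithms

Write $J_\lambda^Y=(I+\lambda Y)^{-1}$ and $G=A^*(I-J_\lambda^{Y_2})A$. The basic iteration, due to Byrne et al. [3], is

$$p_{n+1}=J_\lambda^{Y_1}(p_n-\lambda_nGp_n). \tag{2}$$

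Building on the stepsize of López et al. [4] and the linearized splitting of Cholamjiak et al. [5], Zhang and Ma [1] proved weak convergence of

$$\begin{cases}\Lambda_n=p_n+\theta_n(p_n-p_{n-1}),\\ p_{n+1}=(1-\alpha)\Lambda_n+\alpha(2J_\lambda^{Y_1}-I)(\Lambda_n-\lambda_nG\Lambda_n),\\ \lambda_{n+1}=\min\Big\{\dfrac{\delta\|(I-J_\lambda^{Y_2})A\Lambda_n\|^2}{2\|G\Lambda_n\|^2},\ \vartheta_n\lambda_n\Big\},\end{cases} \tag{3}$$

where the quotient is omitted if $G\Lambda_n=0$. Here $\alpha\in(0,1)$, $\delta\in(0,4)$, $\vartheta_n\ge1$, $\sum(\vartheta_n-1)<\infty$, $\theta_n\ge0$ and $\sum\theta_n<\infty$. Their experiments meet the last condition by switching off Nesterov's parameters after a fixed number of steps. Keeping these parameters in every step of the forward–backward method improves its objective error from $O(1/N)$ to $O(1/N^2)$ [6,7].

For smooth convex minimization, the two extremes are known exactly. Normalize the Lipschitz constant and the initial distance to one. Gradient descent with unit steps has worst-case error $1/(4N+2)$ [8]. The optimized gradient method [9] has error asymptotic to $1/N^2$ and is exactly optimal [10].

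Less is known in between. Luner and Grimmer [11] showed that averaging the iterates of gradient descent does not help, and that one final extrapolation gives

$$\frac{1}{4N+2+\sqrt{N/\log N}}. \tag{4}$$

Occasional extrapolation also appears in alternated inertia [12], in Catalyst [13] and in constrained Anderson acceleration [14]. These works analyze particular schemes. Lower bounds for gradient descent with predetermined long steps are given in [15,16]. In particular, Ma and Chen [15] separate a schedule into short and long steps and build their examples block by block.

### 1.2. Motivation and Contributions

Inertia is put into (3) to gain speed, and is then restricted so that convergence can be proved. We ask how much speed a given amount of inertia can buy in any algorithm. Classical oracle bounds cannot answer this, because they treat averaging and extrapolation alike.

For the SMP, with the normalization and the deterministic methods of Section 2, we prove the following.

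- **Exact value.** For $f_1=0$, unit stepsize bound and any prescribed set of inertial steps, we find the optimal worst-case error and a method that attains it (Theorem 2). For one final extrapolation it equals $1/(4N+1+\sqrt{8N+1})$, which improves (4).
- **Sharp constant.** For unit stepsize bound and $m$ adaptively placed inertial steps, the optimal error is $(1+o(1))/(Nm)$ as $m\to\infty$ and $N/m\to\infty$ (Theorem 3).
- **Arbitrary inertial parameters.** For any fixed stepsize bound and total inertia $B\le N-1$, the optimal error has order $1/(N(B+1))$. Under an error bound with a sufficiently large constant $\kappa$, the optimal exponent of linear convergence has order $N/\kappa+\sqrt{N(B+1)/\kappa}$ (Theorem 4).
- **Summable inertia.** No admissible choice of parameters gives (3) a worst-case order better than $1/N$ on the SFP (Corollary 2).

Several ingredients are known. The outer loop of our algorithm is Güler's second accelerated proximal method [17], whose exact optimality for proximal oracles is proved in [18]. Replacing a proximal step by inner iterations is the idea behind [13]. The constants in Lemma 4(c,d) are those of the tight bounds in [8,19]. Our lower bounds use the resisting oracle of Nemirovski and Yudin [20], with smoothed maxima as in [21]. To our knowledge, the optimal trade-offs in Theorems 2–4 are new.

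### 1.3. Organization

Section 2 defines the inertia of a method. Section 3 gives the algorithm and its rate, and Section 4 proves optimality. Section 5 contains applications, and Section 6 evaluates the exact formula. Conclusions and a discussion follow.

## 2. Preliminaries

We work under two assumptions.

**(T1)** $Y_i=\partial f_i$, where $f_i$ is proper, lower semicontinuous and convex with $\min f_i=0$ for $i=1,2$, and $S\ne\emptyset$.

**(T2)** $\|A\|\le1$ and $\lambda=1$.

Put

$$F(p)=\min_{y\in X_2}\Big\{f_2(y)+\tfrac12\|Ap-y\|^2\Big\},\qquad \Phi=f_1+F,\qquad T=J_1^{Y_1}(I-G).$$

Then $F$ is convex, $\nabla F=G$ is $1$-Lipschitz, and $\Phi\ge0$ vanishes exactly on $S$. We measure the error by $\Phi$. For a starting point $p_0$, we write $R=\operatorname{dist}(p_0,S)$.

Assumption (T2) is a normalization. The parameter $\lambda$ can be absorbed into the $f_i$. If $\|A\|^2\le L$, passing to $A/\sqrt L$, $f_1/L$ and $f_2(\sqrt L\,\cdot)/L$ divides $\Phi$ by $L$.

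**Remark 1.** In [1], the letter $F$ denotes $\frac12\|(I-J_1^{Y_2})Ap\|^2$. That function is at most our $F$, and for the SFP both equal $\frac12\operatorname{dist}^2(Ap,Q)$. In general its gradient is not $G$, as $A=I$, $f_2=\frac12\|\cdot\|^2$ shows.

**Definition 1.** A *method* is a deterministic rule that knows $p_0$ and $f_1$ and selects points $\Lambda_1,\dots,\Lambda_{N+1}\in X_1$ in turn. After selecting $\Lambda_n$ with $n\le N$, it learns $F(\Lambda_n)$, $G\Lambda_n$ and $\|(I-J_1^{Y_2})A\Lambda_n\|$. Its output is $\Lambda_{N+1}$. Its *worst-case error* on a class of problems is the supremum of $\Phi(\Lambda_{N+1})/R^2$ over the class, in all dimensions and for all $p_0\notin S$.

**Definition 2.** Fix a *stepsize bound* $h\ge1$. Let $H_n$ be the smallest closed convex set that contains

$$p_0,\qquad \Lambda_i,\qquad \Lambda_i-hG\Lambda_i\qquad(1\le i\le n)$$

and is invariant under every reflection $2J_t^{Y_1}-I$, $t>0$. Step $n$ is *inertial* if $\Lambda_n\notin H_{n-1}$. The *inertia* of step $n$ is

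$$\hat\theta_n=\inf\{\theta\ge0:\ \Lambda_n=u+\theta(u-u')\ \text{for some } u,u'\in H_{n-1}\},$$

with $\inf\emptyset=\infty$. The *total inertia* is $\sum_{n=1}^{N+1}\min\{1,\hat\theta_n\}$.

Thus resolvents, reflections, forward steps with stepsize at most $h$, Mann averaging and anchoring to $p_0$ cost nothing. An arbitrary jump costs at most one. If $f_1=0$, then $H_n$ is simply the convex hull of the listed points. A restriction on the inertia of a method is always required to hold on every problem of the class considered.

**Lemma 1** ([7], Lemma 2.3). *For all $x,u\in X_1$, with $g=x-Tx$,*

$$\Phi(u)\ge\Phi(Tx)+\langle g,u-Tx\rangle-\tfrac12\|g\|^2 .$$

For a proper, lower semicontinuous, convex $\varphi$, let $\operatorname{env}\varphi(x)=\min_u\{\varphi(u)+\frac12\|x-u\|^2\}$. The minimum is attained at $\operatorname{prox}_\varphi x$, and $\nabla\operatorname{env}\varphi=I-\operatorname{prox}_\varphi$. The functions $\varphi$ and $\operatorname{env}\varphi$ have the same infimum and the same minimizers.

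**Lemma 2** ([22], Theorem 18.15). *Every convex function with a $1$-Lipschitz gradient on a Hilbert space equals $\operatorname{env}\varphi$ for some proper, lower semicontinuous, convex $\varphi$.*

In particular, the SMP with $f_1=0$ is exactly smooth convex minimization.

**Lemma 3.** *Let $\varphi\le\psi$ be proper, lower semicontinuous and convex, and let $y=\operatorname{prox}_\varphi x$. If $\psi(y)=\varphi(y)$, then $\operatorname{env}\psi$ and $\operatorname{env}\varphi$ have the same value and gradient at $x$.*

**Proof.** The point $y$ also minimizes $\psi+\frac12\|x-\cdot\|^2$, with the same minimum value. □

## 3. Convergence Rate

The algorithm runs blocks of the plain iteration (2) and extrapolates only between blocks. Each block is summarized by a vector $v$ and a number $\tau$, supplied by Lemma 4 below. The number $\tau$ does not depend on the iterates.

**Algorithm 1: A splitting algorithm with sparse inertia**

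**Step 0:** Choose block lengths $\nu_1,\dots,\nu_M\ge1$ and, for each block, a rule from Lemma 4. Let $\tau_1,\dots,\tau_M$ be the corresponding numbers. Set $z_0=p_0$, $\sigma_0=0$ and $k=1$.

**Step 1:** Compute

$$\sigma_k=\sqrt{\tau_k}+\sqrt{\tau_k+\sigma_{k-1}^2},\qquad \beta_k=\sqrt{\tau_k}\,\sigma_k,\qquad x_k=\frac{\sigma_{k-1}^2p_{k-1}+2\beta_kz_{k-1}}{\sigma_k^2}. \tag{5}$$

**Step 2:** Compute $p_k=T^{\nu_k}x_k$ and the vector $v_k$ of this block.

**Step 3:** Set $z_k=z_{k-1}-\beta_kv_k$. If $k<M$, increase $k$ and return to Step 1.

The recursion gives

$$\sigma_k^2=\sigma_{k-1}^2+2\beta_k,\qquad \sigma_k\ge2\sqrt{\tau_k},\qquad \sigma_k\ge\sigma_{k-1}+\sqrt{\tau_k}. \tag{6}$$

The next lemma shows that $\nu$ explicit steps satisfy essentially the same inequality as one proximal step of length $\nu$.

**Lemma 4.** *Let $y_0=x$, $y_i=Ty_{i-1}$ and $g_i=y_{i-1}-y_i$ for $1\le i\le\nu$. In each case below there is a convex combination $v$ of $g_1,\dots,g_\nu$ such that*

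$$\Psi(u)\ge c+\langle v,u-x\rangle+\tau\|v\|^2\qquad\text{for all }u\in X_1. \tag{7}$$

*The weights and $\tau$ depend only on $\nu$ and on the case.*

*(a) $\Psi=\Phi$, $c=\Phi(y_\nu)$, $\tau=\nu/2$, and $v=(x-y_\nu)/\nu$.*

*(b) $\Psi=\Phi$, $c=\Phi(y_\nu)$, and some $\tau\ge\nu-\frac12(1+\ln\nu)$.*

*(c) $f_1=0$, $F=\operatorname{env}\varphi$, $\Psi=\varphi$, $c=\varphi(y_\nu)$, and $\tau=\nu$.*

*(d) $f_1=0$, $F=\operatorname{env}\varphi$, $\Psi=\varphi$, $c=F(y_{\nu-1})$, and $\tau=\nu-\frac12$.*

**Proof.** Lemma 1 can be written as

$$\Phi(u)-\Phi(y_i)\ge\tfrac12\|y_i-u\|^2-\tfrac12\|y_{i-1}-u\|^2 .$$

Taking $u=y_{i-1}$ shows that $\Phi(y_i)$ is nonincreasing. Summing over $i$ and dividing by $\nu$ gives (a).

In the other cases we have

$$\Psi(u)\ge\Psi(y_i)+\langle g_i,u-y_i\rangle-\tfrac\chi2\|g_i\|^2 . \tag{8}$$

In (b) this holds with $\chi=1$, by Lemma 1. In (c) and (d) it holds with $\chi=0$, since $T=\operatorname{prox}_\varphi$ and hence $g_i\in\partial\varphi(y_i)$.

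We argue backwards along the block. By (8) with $i=\nu$, inequality (7) holds with $y_{\nu-1}$ in place of $x$ and with $v=g_\nu$. Here $\tau=\frac12,1,\frac12$ in cases (b), (c), (d), respectively. For (d) we use $F(y_{\nu-1})=\varphi(y_\nu)+\frac12\|g_\nu\|^2$.

Suppose that (7) holds with $y_i$ in place of $x$, where $i\ge1$. Taking $u=y_i$ gives $\Psi(y_i)\ge c+\tau\|v\|^2$. Insert this into (8). Then average the result, with weight $w$, and the induction hypothesis, with weight $1-w$. For $v'=(1-w)v+wg_i$ we obtain

$$\Psi(u)\ge c+\langle v',u-y_{i-1}\rangle+\Big[\langle v',g_i\rangle+\tau\|v\|^2-\tfrac{\chi w}2\|g_i\|^2\Big].$$

Choose $w\in(0,1)$ with $(1-w)(1-\chi w)=2\tau w$, and put $d=g_i-v$. Substitute $g_i=v'+(1-w)d$ and $v=v'-wd$. The mixed terms cancel, and the bracket equals

$$\Big(\tau+1-\frac{\chi w}2\Big)\|v'\|^2+\frac{(1-\chi)w(1-w)}2\|d\|^2 .$$

Hence (7) holds at $y_{i-1}$ with $v'$ and $\tau'=\tau+1-\chi w/2$. This proves (c) and (d).

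In case (b), once $r$ of the vectors $g_i$ have been used, we have $\tau\ge r/2$. The next weight therefore satisfies $w\le1/(1+2\tau)\le1/(r+1)$. The final value of $\tau$ is at least $\nu-\frac12\sum_{r=1}^\nu 1/r$, which proves (b). □

**Theorem 1.** *Assume (T1) and (T2).*

*(i) If every block uses rule (a) or (b), then $\Phi(p_M)\le R^2/\sigma_M^2$.*

*(ii) If $f_1=0$, the last block uses rule (d), and all others use rule (c), then $\Phi(T^{\nu_M-1}x_M)\le R^2/\sigma_M^2$.*

*These outputs need $\sum\nu_k$ and $\sum\nu_k-1$ evaluations of $G$, respectively. For every $h\ge1$, only the steps at $x_2,\dots,x_M$ can be inertial.*

**Proof.** Let $p=P_Sp_0$, so that $\Psi(p)=0$. Let $c_k$ be the constant in (7) for block $k$, and set $c_0=0$. In both cases $c_k=\Psi(p_k)$ for $1\le k<M$.

Multiply (7) at $u=p_{k-1}$ by $\sigma_{k-1}^2$, omitting this when $k=1$. Multiply (7) at $u=p$ by $2\beta_k$, and add. By (5) and (6),

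$$\begin{aligned}\sigma_{k-1}^2c_{k-1}&\ge\sigma_k^2c_k+2\beta_k\langle v_k,p-z_{k-1}\rangle+\beta_k^2\|v_k\|^2\\&=\sigma_k^2c_k+\|z_k-p\|^2-\|z_{k-1}-p\|^2 .\end{aligned}$$

Summation gives $\sigma_M^2c_M\le R^2$, and $c_M$ is the error of the output. The last assertion holds because $x_1=p_0$ and $T\Lambda_n\in H_n$. □

**Remark 2.** Take rule (a) and equal lengths $\nu$. Then $\sigma_k=\sqrt{2\nu}\,t_k$, where $t_0=0$ and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$. Moreover, $z_k=p_{k-1}+t_k(p_k-p_{k-1})$. The algorithm becomes

$$p_k=T^\nu x_k,\qquad x_{k+1}=p_k+\frac{t_k-1}{t_{k+1}}(p_k-p_{k-1}),$$

which is the method of [7] with $T^\nu$ in place of $T$. By (6),

$$\Phi(p_M)\le\frac{2R^2}{\nu(M+1)^2}. \tag{9}$$

## 4. Optimality

We first count inertial steps, whatever their size. For a division of the steps $1,\dots,N+1$ into consecutive blocks of lengths $\nu_1,\dots,\nu_M$, set

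$$\tau_k=\nu_k\quad(k<M),\qquad \tau_M=\nu_M-\tfrac12 . \tag{10}$$

**Lemma 5.** *Let $h=1$ and fix a method. Suppose that its steps are divided into blocks as it runs, so that every inertial step opens a block. Suppose also that a number $\gamma_k>0$ is chosen when block $k$ opens, by a rule that guarantees $\tau_k\gamma_k<1$. Then there is a finite-dimensional SMP with $f_1=0$ and $A=I$ on which the run satisfies $\Phi(\Lambda_{N+1})\ge R^2/s_M$, where*

$$s_0=0,\qquad s_k=\frac{s_{k-1}+1/\gamma_k}{1-\tau_k\gamma_k}. \tag{11}$$

**Proof.** Work in $\mathbb R^{2N+2}$ with $p_0=0$. Define

$$\ell_1=1,\qquad a_k=\sqrt{\gamma_k\ell_k},\qquad \ell_{k+1}=\ell_k-\tau_ka_k^2>0 .$$

When block $k$ opens, $\ell_k$ and $a_k$ are known. Choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all points selected so far, including the first point of block $k$. Answer all queries in this block with $\operatorname{env}\varphi_k$, where

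$$\varphi_k(u)=\max\Big\{0,\ \max_{i\le k}\big(\ell_i-a_i\langle e_i,u\rangle\big)\Big\}.$$

The negative gradients of $\operatorname{env}\varphi_k$ lie in $\operatorname{conv}\{0,a_1e_1,\dots,a_ke_k\}$. So, when block $k$ opens, the current hull and the first point of the block lie in $e_k^\perp$. Each forward step increases the maximum of $\langle e_k,\cdot\rangle$ on the hull by at most $a_k$, and the later points of the block lie in the hull. Therefore the $j$-th point $\Lambda$ of the block and $y=\operatorname{prox}_{\varphi_k}\Lambda$ satisfy

$$\langle e_k,\Lambda\rangle\le(j-1)a_k,\qquad \langle e_k,y\rangle\le ja_k . \tag{12}$$

For $k<M$, this gives $\varphi_k(y)\ge\ell_k-\nu_ka_k^2=\ell_{k+1}$. Every later $e_i$ is orthogonal to $y$, so the $i$-th affine piece has the value $\ell_i\le\ell_{k+1}$ at $y$. By Lemma 3, adding later pieces changes no earlier answer. At every moment the answers are thus those of an actual problem, and in the end they are those of $f_2=\varphi_M$.

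For this problem $S=\{u:\langle e_i,u\rangle\ge\ell_i/a_i,\ i\le M\}$, so $R^2=\sum_{i\le M}\ell_i/\gamma_i$. Keeping only the last affine piece and using (12), we get

$$\Phi(\Lambda_{N+1})\ge\ell_M-a_M\langle e_M,\Lambda_{N+1}\rangle-\tfrac12a_M^2\ge\ell_{M+1}.$$

Finally, the numbers $s_k=\ell_{k+1}^{-1}\sum_{i\le k}\ell_i/\gamma_i$ satisfy (11). □

**Theorem 2.** *Assume (T1), (T2), $f_1=0$ and $h=1$. Fix block lengths with $\nu_1+\dots+\nu_M=N+1$. Among methods in which only the first step of a block may be inertial, the least worst-case error is exactly $1/\sigma_M^2$, where*

$$\sigma_0=0,\qquad \sigma_k=\sqrt{\tau_k}+\sqrt{\tau_k+\sigma_{k-1}^2},$$

*and $\tau_k$ is given by (10).*

**Proof.** Theorem 1(ii) gives the upper bound. For the lower bound, apply Lemma 5 with $\gamma_k=1/\beta_k$. By (6), $\tau_k\gamma_k=\beta_k/\sigma_k^2\le\frac12$. If $s_{k-1}=\sigma_{k-1}^2$, then

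$$s_k=\frac{\sigma_k^2-\beta_k}{1-\beta_k/\sigma_k^2}=\sigma_k^2 .$$

Hence $s_M=\sigma_M^2$. □

A method may also decide from its observations when to extrapolate. Asymptotically, this brings no gain over equal spacing.

**Theorem 3.** *Assume (T1), (T2) and $h=1$. Let $E(N,m)$ be the infimum of the worst-case errors on the SMP of methods with at most $m$ inertial steps. If $8\le m\le N$ and $\nu=\lfloor N/m\rfloor$, then*

$$\frac1{(1+8m^{-1/3})^2\,Nm}\le E(N,m)\le\frac1{m^2\big(\nu-\frac12(1+\ln\nu)\big)} .$$

*In particular, $Nm\,E(N,m)\to1$ as $m\to\infty$ and $N/m\to\infty$.*

**Proof.** For the upper bound, use $m$ blocks of length $\nu$ with rule (b), and apply Theorem 1 and (6). Here and below, unused steps repeat the last point.

For the lower bound, put

$$\varepsilon=m^{-1/3}\le\tfrac12,\qquad b=\sqrt{m/N},\qquad \bar\nu=\lceil\varepsilon^2N\rceil\le2\varepsilon^2N .$$

Open a block at step $1$, at every inertial step, and whenever the current block already has $\bar\nu$ points. Since $\varepsilon^{-2}=\varepsilon m$,

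$$M\le1+m+N/\bar\nu\le(1+2\varepsilon)m .$$

Define

$$\rho_0=\frac{\bar\nu b}{\varepsilon},\qquad \gamma_k=\frac b{\rho_{k-1}},\qquad \rho_k=\rho_{k-1}+\frac{1/b+\tau_kb}{2(1-\varepsilon)} .$$

Then $\gamma_k$ is known when block $k$ opens, and $\tau_k\gamma_k\le\varepsilon$. If $s_{k-1}\le\rho_{k-1}^2$, then (11) gives

$$s_k\le\rho_{k-1}^2+\rho_{k-1}\frac{1/b+\tau_kb}{1-\tau_k\gamma_k}\le\rho_{k-1}^2+2\rho_{k-1}(\rho_k-\rho_{k-1})\le\rho_k^2 .$$

Since $\sum\tau_k=N+\frac12\le(1+2\varepsilon)N$, we conclude that

$$\sqrt{s_M}\le\rho_M\le\Big(2\varepsilon+\frac{1+2\varepsilon}{1-\varepsilon}\Big)\sqrt{Nm}\le(1+8\varepsilon)\sqrt{Nm}.$$

Lemma 5 completes the proof. □

Counting inertial steps says little about (3), where every $\theta_n$ may be positive. We now pass to total inertia. We also treat problems that satisfy the error bound

$$\operatorname{dist}^2(p,S)\le2\kappa\,\Phi(p)\qquad\text{for all }p\in X_1. \tag{13}$$

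For the SFP, (13) says that $\operatorname{dist}^2(p,S)\le\kappa\operatorname{dist}^2(Ap,Q)$ on $C$. Put

$$D(\kappa)=\max\Big\{\frac N\kappa,\ \sqrt{\frac{N(B+1)}\kappa}\Big\}.$$

**Theorem 4.** *Assume (T1) and (T2). Let $h\ge1$ and $0\le B\le N-1$, and consider methods with total inertia at most $B$.*

*(i) One such method satisfies, on every SMP,*

$$\Phi(\Lambda_{N+1})\le\frac{4R^2}{N(B+1)} .$$

*For every such method there is a finite-dimensional polyhedral SFP with $R>0$ on which*

$$\Phi(\Lambda_{N+1})\ge\frac{c_0R^2}{hN(B+1)},$$

*where $c_0>0$ is an absolute constant.*

*(ii) Let $\kappa\ge48h$ be given. One such method satisfies, on every SMP obeying (13),*

$$\operatorname{dist}(\Lambda_{N+1},S)\le2^{\,1-D(\kappa)/6}R .$$

*For every such method there is a finite-dimensional polyhedral SFP obeying (13), with $R>0$, on which*

$$\operatorname{dist}(\Lambda_{N+1},S)\ge\tfrac12e^{-272D(\kappa/h)}R .$$

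**Proof.** *Upper bound in (i).* Use Remark 2 with $M=\lfloor B\rfloor+1$ and $\nu=\lfloor N/M\rfloor\ge N/(2M)$. At most $M-1\le B$ steps are inertial, and (9) gives the claim.

*Upper bound in (ii).* By (9) and (13), one run of the method in Remark 2 halves the distance to $S$ whenever $\nu(M+1)^2\ge16\kappa$. We perform as many complete runs as fit into $N$ steps, each starting from the previous output.

If $D(\kappa)=N/\kappa$, take $M=1$ and $\nu=\lceil4\kappa\rceil\le5\kappa$. No step is inertial.

Otherwise $N/(B+1)<\kappa$. Take $\nu=\lceil N/(B+1)\rceil$ and $M=\lfloor4\sqrt{\kappa/\nu}\rfloor\ge1$. A run has length at most $4\sqrt{2\kappa N/(B+1)}$. There are at most $N/\nu\le B+1$ blocks in all, so at most $B$ steps are inertial.

In both cases at least $\lfloor D(\kappa)/6\rfloor$ runs are completed.

*The problems for the lower bound in (ii).* Set

$$\nu_*=\min\Big\{\frac N{B+1},\frac\kappa{48h}\Big\}\ge1,\qquad \nu=\lfloor\nu_*\rfloor,\qquad q=1-\sqrt{\frac{12h\nu}\kappa}\in\big[\tfrac12,1\big),$$

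$$M_0=\lfloor1+B+N/\nu\rfloor,\qquad M=2M_0,\qquad \mu=\frac2\kappa,\qquad \eta=\frac\mu{1-q^2},\qquad \xi_i=q^{2i}.$$

Since $1-q^2\ge1-q$, these choices give

$$6h\nu\eta\le1-q. \tag{14}$$

Take $C=X_1=\mathbb R^{N+1+M}$, $X_2=X_1\times\mathbb R^M$, $Ap=(p,0)$ and $p_0=0$. For orthonormal vectors $e_1,\dots,e_k$ with $k\le M$, define the polyhedron

$$Q_k=\big\{(u,t):\ t_i\ge\sqrt\mu\,(\xi_i-\langle e_i,u\rangle)\ \ (i\le k),\quad t_{j+1}\ge qt_j\ \ (j<M)\big\}.$$

Write $r_i(u)=\max\{0,\xi_i-\langle e_i,u\rangle\}$. For fixed $u$, every feasible $t$ satisfies

$$|t_j|\ge\sqrt\mu\max_{i\le\min\{j,k\}}q^{j-i}r_i(u),$$

and the vector of these lower bounds is itself feasible. Hence $\frac12\operatorname{dist}^2(A\,\cdot,Q_k)=\operatorname{env}\varphi_k$, where

$$\varphi_k(u)=\frac\mu2\sum_{j=1}^M\Big(\max_{i\le\min\{j,k\}}q^{j-i}r_i(u)\Big)^2 .$$

We need three properties of these problems.

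(P1) *Each satisfies (13).* Its solution set is $S_k=\{u:r_i(u)=0,\ i\le k\}$, and

$$\varphi_k(u)\ge\frac\mu2\sum_{i\le k}r_i(u)^2=\frac\mu2\operatorname{dist}^2(u,S_k).$$

The triangle and Cauchy–Schwarz inequalities give $\operatorname{env}\varphi_k\ge\frac{\mu}{2(1+\mu)}\operatorname{dist}^2(\cdot,S_k)$, and $\mu/(1+\mu)\ge1/\kappa$.

(P2) *If $y=\operatorname{prox}_{\varphi_k}x$, then $y-x\in\operatorname{span}\{e_1,\dots,e_k\}$ and $0\le\langle e_k,y-x\rangle\le\eta\,r_k(x)$.* The first claim holds because $\varphi_k$ depends only on these $k$ coordinates. For $j\ge k$, the one-sided slopes of the $j$-th term of $\varphi_k$ along $e_k$ lie in $[-\mu q^{2(j-k)}r_k,0]$. The other terms are constant in this direction. Optimality of $y$ therefore gives $0\le\langle e_k,y-x\rangle\le\eta\,r_k(y)$, and then $r_k(y)\le r_k(x)$.

(P3) *If $r_k(y)\ge q\xi_k$ and $y\perp e_{k+1},\dots,e_{k'}$, then $\varphi_{k'}(y)=\varphi_k(y)$.* Indeed, for $k<i\le\min\{j,k'\}$,

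$$q^{j-i}r_i(y)=q^{j-k}q^{i-k}\xi_k\le q^{j-k}r_k(y).$$

*The resisting oracle.* Open a block at step $1$. Open a new block at step $n$ in either of two situations:

- the current block already has $\nu$ points;
- $\hat\theta_n$, added to the inertias of the steps of the current block other than its first, gives a sum of at least $1$.

Each opening of the second kind uses at least one unit of total inertia, and different openings use disjoint sets of steps. So there are at most $M_0$ blocks.

When block $k$ opens, choose a unit vector $e_k$ orthogonal to the earlier $e_i$ and to all points selected so far, including the current one. Answer the queries of this block with the problem $Q_k$.

During block $k$, let $W$ be the length of the image of the current hull under $\langle e_k,\cdot\rangle$. This image is an interval containing $0$. By (P2), $W=0$ when the first point of the block has been added. Adding a later point $\Lambda_n$ multiplies $W$ by at most $1+\hat\theta_n$, and the product of these factors over the block is less than $3$. As long as $W\le\xi_k$, adding the forward point $\Lambda_n-hG\Lambda_n$ increases $W$ by at most

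$$h\eta\,r_k(\Lambda_n)\le h\eta(\xi_k+W)\le2h\eta\xi_k .$$

By induction and (14), throughout the block

$$W\le6h\nu\eta\,\xi_k\le(1-q)\xi_k .$$

Since $h\ge1$, the proximal point $y=\Lambda_n-G\Lambda_n$ lies in $H_n$. Thus $r_k(y)\ge q\xi_k$. All later $e_i$ are orthogonal to $y$, so (P3) and Lemma 3 show that later constraints change no earlier answer. In particular, the answers always come from an actual problem obeying (13), which justifies the use of the bound $B$ above.

After the output is selected, choose the remaining vectors up to $e_M$ orthonormal and orthogonal to the earlier $e_i$ and to all selected points. The whole run is then the run on $Q=Q_M$.

*The error.* The output is orthogonal to $e_i$ for $i>M_0$, and $R^2=\sum_{i\le M}\xi_i^2$. Consequently,

$$\operatorname{dist}^2(\Lambda_{N+1},S)\ge\sum_{i=M_0+1}^{2M_0}\xi_i^2=q^{4M_0}\sum_{i=1}^{M_0}\xi_i^2\ge\tfrac12q^{4M_0}R^2 .$$

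Since $M_0\le2N/\nu$ and $\nu\ge\nu_*/2$,

$$(1-q)M_0\le N\sqrt{\frac{96h}{\kappa\nu_*}}\le68\,D(\kappa/h).$$

Together with $q\ge e^{-2(1-q)}$, this proves the lower bound in (ii).

*Lower bound in (i).* Apply (ii) with $\kappa=272^2hN(B+1)$. Then $D(\kappa/h)=1/272$, and (13) gives $\Phi(\Lambda_{N+1})\ge R^2/(8e^2\kappa)$. □

**Remark 3.** Quadratic examples cannot prove these lower bounds. If $f_1=0$ and $F$ is quadratic, the affine hull of $p_0,Tp_0,\dots,T^Np_0$ contains the $N$-th iterate of Nesterov's method. A single final extrapolation then gives error $O(R^2/N^2)$.

## 5. Theoretical Application

### 5.1. Split Minimization Problem

With one block, Theorem 2 gives $1/(4N+2)$, the value in [8]. With $N+1$ blocks of length one, it gives $2/\big(1+\sqrt{1+8t_N^2}\big)^2$, the value in [9,10]. Two intermediate cases are of particular interest.

**Corollary 1.** *Assume (T1), (T2), $f_1=0$ and $h=1$.*

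*(i) If only the output step may be inertial, the least worst-case error is*

$$\frac1{4N+1+\sqrt{8N+1}} .$$

*(ii) Fix $\nu$, and let $N+1$ be a multiple of $\nu$. If only the steps $1,\nu+1,2\nu+1,\dots$ may be inertial, the least worst-case error is $(1+o(1))\nu/N^2$ as $N\to\infty$.*

**Proof.** For (i), take the lengths $(N,1)$. Then $\sigma_1^2=4N$ and $\sigma_2=\sqrt{1/2}+\sqrt{4N+1/2}$. For (ii), we have $\sigma_{M-1}=2\sqrt\nu\,t_{M-1}$ and $0\le\sigma_M-\sigma_{M-1}\le2\sqrt\nu$. Since $t_k-t_{k-1}\to\frac12$, it follows that $\sigma_M\sim M\sqrt\nu\sim N/\sqrt\nu$. □

Part (i) identifies the best possible post-processing of $N$ unit gradient steps, among all deterministic rules. Part (ii) with $\nu=2$ shows that alternated inertia loses asymptotically a factor of exactly two.

### 5.2. Split Feasibility Problem

We return to scheme (3), with $p_1=p_0$ and with $\alpha,\delta,\lambda_1,\{\vartheta_n\},\{\theta_n\}$ fixed in advance. Put $h=\max\{1,\lambda_1\prod_n\vartheta_n\}<\infty$.

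**Corollary 2.** *(i) For any $\theta_n\ge0$ and any $N\ge1$, there is a polyhedral SFP with $\|A\|=1$ and $R>0$ on which (3) satisfies*

$$\tfrac12\operatorname{dist}^2(Ap_{N+1},Q)\ge\frac{c_0R^2}{hN\big(1+\sum_{n=2}^N\min\{1,\theta_n\}\big)} .$$

*(ii) There is one SFP in $\ell^2$, with one starting point, on which every admissible run of (3) with $\sum\theta_n<\infty$ satisfies*

$$\liminf_{n\to\infty}\ n(\ln n)^2\operatorname{dist}^2(Ap_{n+1},Q)>0 .$$

**Proof.** The stepsize rule gives $0<\lambda_n\le h$. By induction, $p_{n+1}\in H_n$ and $\hat\theta_n\le\theta_n$. Neither $\Lambda_1=p_0$ nor the output $p_{N+1}$ is inertial. Thus (i) follows from Theorem 4(i).

For (ii), take $C=\ell^2$, $Q=\{0\}$, $A=\operatorname{diag}(2^{-j/2})_{j\ge1}$ and $p_0=(1/j)_{j\ge1}$. Let $K=\prod_n(1+\theta_n)$. Given $n$, let $j$ be the least integer with $2^j\ge3Khn$.

The image of the hull under $x\mapsto jx_j$ is an interval containing $1$, of length $W$, and initially $W=0$. The $i$-th extrapolation multiplies $W$ by at most $1+\theta_i$. A forward step adds at most $h2^{-j}(1+W)$. By induction, $W\le\frac32Khn2^{-j}\le\frac12$ up to step $n$. So the $j$-th coordinate of $p_{n+1}$ is at least $1/(2j)$, and

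$$\|Ap_{n+1}\|^2\ge\frac{2^{-j}}{4j^2}\ge\frac1{24Khn\,j^2}.$$

Since $j=O(\ln n)$, the claim follows. □

## 6. Numerical Illustration

Table 1 evaluates the formula of Theorem 2 for $N=99$. The entries are rounded values of the recursion, and no simulation is involved.

**Table 1.** Optimal worst-case error for $f_1=0$, $h=1$ and $N=99$.

| Inertial steps | Block lengths | Optimal error |
|---|---|---|
| 0 | 100 | 1/398 |
| 1 | 99, 1 | 1/425.2 |
| 1 | 50, 50 | 1/521.3 |
| 3 | four blocks of 25 | 1/752.8 |
| 9 | ten blocks of 10 | 1/1405.8 |

## 7. Conclusions

For split minimization and split feasibility problems with a fixed stepsize bound, the best guarantee of a deterministic method is governed by the product $N(B+1)$ of the number of forward steps and one plus the total inertia. An error of order $N^{-1-a}$ with $0<a\le1$ requires total inertia of order $N^a$, and Algorithm 1 attains it with that amount. Summable inertia, including Nesterov's parameters cut off at a fixed index, can improve only the constant in the worst-case rate $1/N$. Reflections, averaging and the capped stepsize in (3) do not change this.

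## 8. Discussion

The lower bounds apply to any class of SVIPs that contains the respective examples. The upper bounds use (T1) and are not claimed for general maximal monotone operators. The exact formula requires $f_1=0$, $h=1$ and prescribed inertial steps, and the constants in Theorem 4 are not optimized.

Randomized methods and primal–dual methods that query $J_\lambda^{Y_2}$ outside the range of $A$ are not covered. An uncapped self-adaptive step is covered, but it counts as inertia whenever it leaves the hull. Finally, the other common hypothesis, $\sum\theta_n\|p_n-p_{n-1}\|<\infty$, does not bound the total inertia, and our results do not determine the optimal rate under it.

## References

1. Zhang, Q.; Ma, X. The inertial proximal algorithm for the split variational inclusion problem. *Math. Comput. Appl.* **2026**.
2. Moudafi, A. Split monotone variational inclusions. *J. Optim. Theory Appl.* **2011**, *150*, 275–283.
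3. Byrne, C.; Censor, Y.; Gibali, A.; Reich, S. The split common null point problem. *J. Nonlinear Convex Anal.* **2012**, *13*, 759–775.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Cholamjiak, P.; Suantai, S.; Kesornprom, S. Linearized splitting algorithm with inertial extrapolation for solving split variational inclusion problem and applications. *Optimization* **2025**, *75*, 1007–1029.
6. Nesterov, Y. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* **1983**, *269*, 543–547.
7. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
8. Drori, Y.; Teboulle, M. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.* **2014**, *145*, 451–482.
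9. Kim, D.; Fessler, J.A. Optimized first-order methods for smooth convex minimization. *Math. Program.* **2016**, *159*, 81–107.
10. Drori, Y. The exact information-based complexity of smooth convex minimization. *J. Complex.* **2017**, *39*, 1–16.
11. Luner, A.; Grimmer, B. On averaging and extrapolation for gradient descent. *arXiv* **2024**, arXiv:2402.12493.
12. Iutzeler, F.; Hendrickx, J.M. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. *arXiv* **2016**, arXiv:1603.05398.
13. Lin, H.; Mairal, J.; Harchaoui, Z. Catalyst acceleration for first-order convex optimization: From theory to practice. *J. Mach. Learn. Res.* **2018**, *18*, 1–54.
14. Barré, M.; Taylor, A.; d'Aspremont, A. Convergence of constrained Anderson acceleration. *arXiv* **2020**, arXiv:2010.15482.
15. Ma, J.; Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. *arXiv* **2026**, arXiv:2608.10418.
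16. Jung, M.; Cho, H.; Yun, C. Stronger lower bounds for (non-)anytime acceleration of gradient descent. *arXiv* **2026**, arXiv:2609.04032.
17. Güler, O. New proximal point algorithms for convex minimization. *SIAM J. Optim.* **1992**, *2*, 649–664.
18. Jang, U.; Das Gupta, S.; Ryu, E.K. Computer-assisted design of accelerated composite optimization methods: OptISTA. *arXiv* **2023**, arXiv:2305.15704.
19. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* **2017**, *27*, 1283–1313.
20. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
21. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complex.* **2015**, *31*, 1–14.
22. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
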